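# Polynomial-Time Planning in Factored MDPs by Freezing Slow States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon Markov decision processes (MDPs) with $n$ interacting state variables that evolve on a hierarchy of timescales. Wang and Jiang (2023) proposed freezing slow states in order to shorten the effective horizon. We show that freezing can also remove the exponential dependence on $n$. Our algorithm eliminates variables from fastest to slowest, and lets each frozen variable quote a price for being moved. When the elimination width and the price dimension are bounded, it runs in polynomial time. If each variable mixes or can be steered on its own timescale, the per-period regret is $O(\rho\,h^2\max\{1,\theta\}^h)$. Here $\rho$ is the ratio between adjacent timescales, $h$ is the number of levels, and $\theta$ measures feedback from fast variables to slow ones. The bound depends on neither $n$ nor the discount factor. We prove that estimating the optimal value to accuracy of order $\min\{1,\rho\max\{1,\theta\}^h n^{-c}\}$ is NP-hard for every $c>0$. The bound is therefore essentially optimal, and $\theta=1$ is a computational threshold. On chains we obtain regret of order $\rho^k$ for every fixed $k$, assuming only a Lipschitz optimal value function. We also treat variables that are slow because they take small steps.

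## 1 Introduction

MDPs that model real operations tend to be hard for two reasons. Decisions are frequent, so the discount factor $\gamma$ is close to one. The state also consists of many variables, so the state space is exponentially large. The second difficulty is the more serious. Planning in compactly described, or *factored*, MDPs is EXPTIME-complete (Littman, 1997). Sparse interactions do not by themselves make the value function decompose, because influence spreads over a long horizon (Koller and Parr, 1999).

Large systems often have several timescales. In a factory, machines change state from minute to minute. Production lines wear over days, at a rate that depends on how their machines are run. Plant-wide conditions change over months. Wang and Jiang (2023) exploit such structure by holding the slow state fixed while planning for the fast one. Their frozen-state value iteration replaces $\gamma$ by $\gamma^T$. However, it still sweeps the whole state space, and its regret bound stays positive even if the slow state never moves. This leaves open how much slowness is worth computationally.

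One ingredient must be added to freezing. Suppose a machine earns $3/4$ per period if run gently and $1$ if run hard. Running hard breaks the line with probability $\alpha$, and a broken line earns nothing and is repaired with probability $\alpha$. A planner that freezes the line and ignores its value always runs hard. It averages $1/2$, however small $\alpha$ is. The fast problem must therefore be told the *price* of moving the slow state.

### 1.1 Main Contributions

We show that freezing with prices turns an exponentially large problem into a polynomial one, and we determine the accuracy that can be achieved.

1. We define *hierarchical fast-slow MDPs* and give an algorithm, *frozen-state variable elimination* (FSVE). It solves only single-variable MDPs, and their number is linear in $n$.

2. We bound its regret against the optimal centralized policy, from every initial state and for every discount factor (Theorem 5.1). Slow variables may influence fast ones arbitrarily strongly, and the fast dynamics may be deterministic.

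3. We prove a matching hardness result (Theorem 6.1). Both the linear dependence on $\rho$ and the base $\theta$ of the exponential in the depth are optimal unless P = NP.

4. For chains, we give a second algorithm that is accurate to any fixed order in $\rho$ and needs no mixing assumption (Theorem 7.1). For variables that move in small steps, we obtain regret of order $\rho^{1/3}$ for any number of levels (Theorem 7.2).

## 2 Related Work

Aggregation across timescales goes back to Simon and Ando (1961). Controlled versions include Delebecque and Quadrat (1981), Phillips and Kokotović (1981), and the manufacturing hierarchies of Gershwin (1989). Gaitsgory and Nguyen (2002) and Alvarez et al. (2007) treat several scales by iterated averaging. Nested frozen problems driven by the slow value gradient are an idea from this literature, and Lemma 5.2 is a quantitative perturbed test function argument in the sense of Evans (1989). Friedman and Kupferman (2006) eliminate fast variables from uncontrolled factored chains. The convergence theorems in this line fix the model and let the separation become infinite. We allow $n$ to be far larger than $1/\rho$, so that some slow variable may move in almost every period.

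For factored MDPs, approximate linear programming is efficient at bounded width (Guestrin et al., 2003), but its guarantees are relative to the quality of a chosen basis. The closest algorithm to ours is that of Guestrin and Gordon (2002). It passes rewards and flows along a tree of subsystems, and it converges to the solution of the approximate program, which need not be near-optimal. Guarantees against the true optimum are known when the value function is assumed linear in given features (Deng et al., 2022), or when influence decays with graph distance (Qu et al., 2022). The decay guaranteed by discounting vanishes as $\gamma\to1$. To our knowledge, timescale separation has not previously been shown to give polynomial-time near-optimal planning in factored MDPs.

Our policy resembles feudal reinforcement learning (Dayan and Hinton, 1993), in which managers set rewards for their subordinates. Caching local policies over a grid of boundary values is due to Hauskrecht et al. (1998) and Parr (1998). Section 7.2 uses a Markov chain approximation in the style of Kushner and Dupuis (2001). Its exponent $1/3$ is the one obtained for two scales by Capuzzo-Dolcetta and Ishii (2001).

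## 3 Hierarchical Fast-Slow MDPs

### 3.1 Base Model

The state is $s=(x_1,\dots,x_n)$ and the action is $a=(a_1,\dots,a_n)$. Each $x_i\in\mathcal X_i$ and each $a_i\in\mathcal A_i$ takes at most $q$ values. The discount factor is $\gamma\in[0,1)$. We write $U^\nu$ for the value of a policy $\nu$, $U^*$ for the optimal value, and $\mathcal R(\nu)=\sup_s\,[U^*(s)-U^\nu(s)]$ for the regret. Rewards lie in $[0,1]$, so the *per-period regret* $(1-\gamma)\mathcal R(\nu)$ does too.

The variables are the nodes of a tree with root $1$ and with at most $h$ nodes on any path from the root. Let $\mathrm{anc}(i)$ be the proper ancestors of $i$, $\mathrm{ch}(i)$ its children, and $\mathrm{sub}(i)$ its subtree, including $i$. Each node has a *context* $B_i\subseteq\mathrm{anc}(i)$ with $|B_i|\le w$ and

$$B_c\subseteq B_i\cup\{i\}\qquad\text{for } c\in\mathrm{ch}(i).\tag{1}$$

We write $z_i=(x_{B_i},x_i)$.

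**Assumption 1 (Local structure).**

(i) The reward is $r(s,a)=\sum_i r_i(z_i,a_i)$, where $0\le r_i\le\bar r_i$ and $\sum_i\bar r_i\le1$.

(ii) Variable $j$ has a rate $\alpha_j\in(0,1]$ and $d$ maps $\sigma_j^1,\dots,\sigma_j^d:\mathcal X_j\to\mathcal X_j$. Given $(s,a)$, it moves on its own to $v$ with probability $\alpha_jQ_j(v\mid z_j,a_j)$. It is pushed to $\sigma_j^k(x_j)$ with probability $\alpha_jF_j^k(s,a)$. Otherwise it stays put. Here $\sum_vQ_j(v\mid z_j,a_j)+\|F_j(s,a)\|_1\le1$.

(iii) The *input* $F_j$ is a sum of feedback terms from descendants:

$$F_j(s,a)=\sum_{i:\,j\in B_i}f_{ij}(z_i,a_i),\qquad f_{ij}\in\mathbb R_+^d,\quad\|f_{ij}\|_1\le\kappa_{ij}.$$

We set $f_{ij}=0$ and $\kappa_{ij}=0$ when $j\notin B_i$. Only the marginal law of each $x_j'$ is specified, so shocks may be correlated across variables. The model is given by tables of rational numbers.

**Remark 1.** The tree can be read off from a factored MDP in which each action appears in one factor. Join variables that share a factor, and perform variable elimination from fastest to slowest. Then $B_i$ is the set of neighbors of $i$ when it is eliminated, and its parent is the next member of $B_i$ to be eliminated. Thus $w$ is the induced width *in the order of speed*.

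**Remark 2.** A slow variable here is one that changes rarely. This describes the slow variables in all three experiments of Wang and Jiang (2023). Their formal definition uses small steps, which we treat in Section 7.2.

So far $\alpha_i$ is only an upper bound on speed. The next assumption ties it to the actual dynamics. Fix $i$ and freeze $x_{B_i}=b$. An *input rule* assigns to each $u\in\mathcal X_i$ a vector in the convex hull of $\{F_i(s,a):z_i=(b,u)\}$. Together with an *action rule* $\mathcal X_i\to\mathcal A_i$, it defines a Markov chain on $\mathcal X_i$. Given $D\ge1$, we say that the chain *reaches $C$ quickly* if its hitting time $\tau_C$ satisfies

$$\mathbb E\sum_{t<\tau_C}\gamma^t\le D/\alpha_i$$

from every initial state.

**Assumption 2 (Frozen communication).** For a given $D\ge1$ and for each $i$ and $b$, there is a nonempty $C\subseteq\mathcal X_i$ such that, under every input rule:

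(i) every action rule reaches $C$ quickly;

(ii) for each $v\in C$, some action rule reaches $\{v\}$ quickly.

This is a quantitative form of weak communication, imposed on one variable at a time. It holds if $x_i$ can be steered to any value in expected time $D/\alpha_i$. It holds if $x_i$ resets to a fixed value with probability at least $\alpha_i/D$ in each period. It is automatic if $\alpha_i\le D(1-\gamma)$.

### 3.2 Separation and Feedback Gain

**Definition 1.** An MDP that satisfies Assumptions 1 and 2 is a *hierarchical fast-slow MDP*. Its *separation* and *feedback gain* are

$$\rho=\max_i\frac1{\alpha_i}\sum_{j\in\mathrm{anc}(i)}\alpha_j,\qquad\theta=\max_j\;D\sum_i\kappa_{ij}\,\mathrm{dist}(i,j),$$

where $\mathrm{dist}$ is distance in the tree.

If each parent's rate is at most $\rho_0<1$ times its child's, then $\rho\le\rho_0/(1-\rho_0)$. Rates in different branches are never compared. The gain measures only the influence of fast variables on slow ones.

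## 4 Frozen-State Variable Elimination

The algorithm has a precision parameter $\eta\in(0,1]$. Fix a reference value $\bar x_i\in\mathcal X_i$ for each $i$.

### 4.1 Prices

Starting at the root, define

$$L_i=D\sum_{k\in\mathrm{sub}(i)}\Big(\bar r_k+\sum_{j\in B_i}\kappa_{kj}L_j\Big),\qquad\Lambda=\sum_iL_i.\tag{2}$$

For $p\in\mathbb R^d$, let $\mathrm{osc}(p)=\max\{0,p^1,\dots,p^d\}-\min\{0,p^1,\dots,p^d\}$. The prices that variable $i$ may quote are

$$\mathcal P_i=\{p\in(\eta L_i\mathbb Z)^d:\mathrm{osc}(p)\le L_i\}.$$

Write $\mathcal P_B=\prod_{j\in B}\mathcal P_j$. An *output* $o$ consists of a reward $o^0$ and feedback vectors $o^j\in\mathbb R^d$ indexed by variables, with absent components read as zero. Its value at prices $p=(p_j)_{j\in B}$ is

$$\mathrm{val}(o,p)=o^0+\sum_{j\in B}\langle o^j,p_j\rangle.$$

### 4.2 The Upward Pass

We summarize the subtree of $i$ by a table of outputs $\Phi_i(b,p)$, indexed by context values $b$ and prices $p\in\mathcal P_{B_i}$.

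Suppose the children of $i$ have been summarized. The *local MDP* $\mathcal M_i(b,p)$ has states $u\in\mathcal X_i$ and discount factor $\gamma$. Its actions are pairs $(a,p')\in\mathcal A_i\times\mathcal P_{B_i\cup\{i\}}$, so node $i$ chooses both its own action and the prices its children see. The pair produces the output

$$o(u,a,p')=\big(r_i,(f_{ij})_{j\in B_i}\big)(b,u,a)+\sum_{c\in\mathrm{ch}(i)}\Phi_c\big((b,u)_{B_c},\,p'_{B_c}\big).\tag{3}$$

The reward is $\mathrm{val}(o,p)$. The state moves as in Assumption 1(ii), with the context frozen at $b$ and with input $o^i$.

> **Algorithm 1 (FSVE).** For each node $i$, children first, and for each $(b,p)$:
>
> 1. Solve $\mathcal M_i(b,p)$. Let $J_i(\cdot\,;b,p)$ be its optimal value and $\pi$ an optimal stationary deterministic policy.
> 2. Compute $\mu(u)=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(u_t=u\mid u_0=\bar x_i)$.
> 3. Round each $\mu(u)$ down to a multiple of $1/\lceil q/\eta\rceil$ and put the leftover mass on $\bar x_i$. Call the result $\tilde\mu$.
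> 4. Set $\Phi_i(b,p)=\sum_u\tilde\mu(u)\,o(u,\pi(u))$, with component $i$ deleted.

### 4.3 The Downward Pass

Given a state $s$, visit the nodes from the root down. Node $i$ receives $(x_{B_i},p_{B_i})$ and selects $J_i=J_i(\cdot\,;x_{B_i},p_{B_i})$. Its shadow price is

$$\lambda_i^k=\gamma\alpha_i\big[J_i(\sigma_i^k(x_i))-J_i(x_i)\big],\qquad k=1,\dots,d.$$

It quotes the price $p_i$ obtained by rounding each coordinate of $\lambda_i$ toward zero to a multiple of $\eta L_i$. It then takes an action that maximizes

$$\ell_i(a)=r_i(z_i,a)+\sum_{j\in B_i}\langle f_{ij}(z_i,a),p_j\rangle+\gamma\alpha_i\sum_vQ_i(v\mid z_i,a)\big[J_i(v)-J_i(x_i)\big].$$

This defines a stationary deterministic policy $\hat\nu$. No node observes its descendants or any other branch. The value estimate is

$$\hat U(s)=J_1(x_1)+\sum_{i\ne1}\big[J_i(x_i)-J_i(\bar x_i)\big].\tag{4}$$

### 4.4 Computational Cost of FSVE

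Since $|\mathcal P_j|\le(1+2/\eta)^d$, FSVE solves at most $nq^w(1+2/\eta)^{wd}$ local MDPs. Each has at most $q$ states and $q(1+2/\eta)^{(w+1)d}$ actions, and is solved exactly by linear programming.

By Step 3, every entry of $\Phi_i$ is a combination of input numbers whose coefficients lie in $[0,1]$ and are multiples of $\lceil q/\eta\rceil^{-h}$. Bit lengths therefore stay polynomial at any depth. For fixed $w$ and $d$, the total time is polynomial in the input length and $1/\eta$. The discount factor enters only through its bit length.

## 5 Theoretical Analysis

We first show that the quoted prices stay in their grids.

**Lemma 5.1.** Every local MDP is well defined, and its optimal value satisfies $\max J_i-\min J_i\le L_i/\alpha_i$. Consequently $\mathrm{osc}(\lambda_i)\le L_i$ and $p_i\in\mathcal P_i$.

*Proof.* See Appendix A.2.

The next lemma shows that $\hat U$ nearly solves the Bellman equation of the true model at every state. For a function $U$, write

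$$\Delta_U(s,a)=r(s,a)+\gamma\,\mathbb E[U(s')\mid s,a]-U(s).$$

**Lemma 5.2.** For all $s$ and $a$,

$$\Big|\Delta_{\hat U}(s,a)-\sum_i\big[\ell_i(a_i)-\max\ell_i\big]\Big|\le(2\rho+3\eta)\Lambda.$$

*Proof.* See Appendix A.3.

The term $3\eta\Lambda$ is rounding error. The term $2\rho\Lambda$ is the cost of freezing. Node $i$ has value of order $L_i/\alpha_i$ at stake, and its local problem changes with probability at most $\rho\alpha_i$ per period. The argument does not require the system to mix under $\hat\nu$.

**Theorem 5.1 (Regret of FSVE).** For every hierarchical fast-slow MDP,

$$(1-\gamma)\|\hat U-U^*\|_\infty\le(2\rho+3\eta)\Lambda,\qquad(1-\gamma)\,\mathcal R(\hat\nu)\le(4\rho+6\eta)\Lambda,$$

and

$$\Lambda\le Dh\,(1+\theta+\dots+\theta^{h-1}).$$

In particular, fix $w$ and $d$ and suppose $\theta\le1$. Then a policy with per-period regret at most $4\rho Dh^2+\varepsilon$ is computed in time polynomial in the input length, $D$ and $1/\varepsilon$.

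*Proof.* See Appendix A.4.

## 6 Interpreting the Regret Analysis

Theorem 5.1 has an error floor proportional to $\rho$, which grows exponentially with the depth when $\theta>1$. Both features belong to the problem itself. Write $\bar\theta=\max\{1,\theta\}$.

**Theorem 6.1 (Matching hardness).** For each rational $\theta\ge0$ there is $c_\theta>0$ with the following property. Let $c>0$. Let $h=h(n)$ and $\rho=\rho(n)>0$ be computable in time polynomial in $n$, with $2\le h\le n/2$ and $\rho h\le1$ for large $n$. Consider hierarchical fast-slow MDPs with $n$ variables, $w=2$, $d=1$, $D=\max\{2,\theta\}$, at most $h$ levels, separation at most $\rho$ and gain at most $\theta$. It is NP-hard to compute $(1-\gamma)U^*(s)$, for a given state $s$, to within

$$c_\theta\min\{1,\ \rho\,\bar\theta^{\,h}\,n^{-c}\}.$$

*Proof.* See Appendix B.

On this class, FSVE with $\eta=\rho$ has error $O(h^2\rho\bar\theta^h)$. Suppose $h=n^{o(1)}$ and $1/\rho$ is polynomially bounded. Then, unless P = NP, the best accuracy attainable in polynomial time is $\min\{1,\rho\bar\theta^h\}$, up to a factor smaller than every power of $n$.

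The two theorems also give a threshold at $\theta=1$. For $\theta\le1$, separation of order $\varepsilon/(Dh^2)$ suffices for accuracy $\varepsilon$ at any depth. For any fixed $\theta>1$, take $h=\lfloor n/2\rfloor$ and $\rho=\theta^{-\lfloor h/2\rfloor}$. Constant accuracy is then NP-hard, even though adjacent timescales differ by an exponential factor.

## 7 Two Further Settings

### 7.1 Higher-Order Freezing on Chains

The hard instances place many variables on one timescale. When each timescale carries one variable with a bounded domain, the error floor can be lowered to any power of $\rho$. We drop Assumption 2 and the additive form of feedback. In their place we assume that $U^*$ is Lipschitz, as Wang and Jiang (2023) do.

**Assumption 3 (Lipschitz chain).**

(i) The coordinates of $s'$ are independent given $(s,a)$. The reward is $\sum_jr_j\le1$, with $r_j\ge0$. Both $r_j$ and the law of $x_j'$ depend only on $(x_i,a_i)_{|i-j|\le w}$.

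(ii) For all $i$, we have $\mathbb P(x_i'\ne x_i\mid s,a)\le\alpha_i$ and $\sum_{j<i}\alpha_j\le\rho\alpha_i$, where $\rho<1$.

(iii) For a given $L\ge1$, changing $x_i$ alone changes $U^*$ by at most $L/\alpha_i$.

**Theorem 7.1.** Fix $q$, $w$ and an integer $k\ge1$. Under Assumption 3, one can compute a stationary policy $\nu$ with

$$(1-\gamma)\,\mathcal R(\nu)\le8nL\rho^k+\varepsilon$$

in time polynomial in the input length, $L$ and $1/\varepsilon$. Each action $\nu(s)$ is computed in polynomial time.

*Proof.* See Appendix C.1.

Thus, for polynomially bounded $L$, any separation $\rho=n^{-c}$ allows every inverse-polynomial accuracy. The algorithm freezes only the variables that are at least $k$ levels slower than the current one. Minimizing the worst Bellman residual then becomes a game with polynomially many distinct positions.

### 7.2 Variables That Move in Small Steps

A large buffer may change in every period and still be slow.

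**Assumption 4 (Small steps).** The leaves and the rewards satisfy Assumptions 1 and 2. Each internal variable takes values in $[0,1]$, and the following hold.

(i) It moves by $x_j'=\mathrm{clip}_{[0,1]}(x_j+\xi_j)$, where $|\xi_j|\le\alpha_j$ and $\mathbb E[\xi_j\mid s,a]=\alpha_j\sum_im_{ij}(z_i,a_i)$. The sum runs over $i=j$ and all $i$ with $j\in B_i$. Here $|m_{ij}|\le\kappa_{ij}$ and $\sum_i\kappa_{ij}\le1$, with $\kappa_{jj}$ now allowed to be positive.

(ii) In the $\ell_1$ norm, $r_i$, $m_{ij}$ and the leaf kernels $Q_i$ are Lipschitz in the continuous coordinates. The constants are $K\bar r_i$, $K\kappa_{ij}$ and $K$.

(iii) For each $z_j$, one action $a_j$ ensures $\sum_im_{ij}\ge2/D$ and another ensures $\sum_im_{ij}\le-2/D$, whatever the states and actions of the descendants.

We define $\rho$, $\theta$ and $\Lambda$ as before, and set $\delta=1/\lceil\rho^{-2/3}\rceil$.

**Theorem 7.2.** Fix $w$, and suppose Assumption 4 holds with $\rho\le1/64$. From tables of the local functions on the grid of mesh $\delta$, one can compute a randomized finite-memory policy $\nu$ with

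$$(1-\gamma)\,\mathcal R(\nu)\le C_0\big(1+K(w+1)\big)\,\rho^{1/3}\Lambda,$$

where $C_0$ is an absolute constant. The time is polynomial in the length of the tables and $1/\rho$.

*Proof.* See Appendix C.2.

## 8 Conclusion

Freezing slow states, combined with prices, makes a class of exponentially large MDPs approximately solvable in polynomial time at every discount factor. The attainable accuracy is governed by $\rho\max\{1,\theta\}^h$. We have not treated resource constraints shared across branches. We also do not know whether the exponential dependence on $d$ is necessary, whether Theorem 7.1 extends to trees of bounded degree, or whether the exponent $1/3$ can be improved.

## Appendix A: Proofs for Section 5

### A.1 Technical Lemmas

**Lemma A.1.** Suppose $\Delta_U(s,a)\le e$ for all $(s,a)$, and $\Delta_U(s,\nu(s))\ge-e$ for all $s$. Then

$$U-\frac e{1-\gamma}\le U^\nu\le U^*\le U+\frac e{1-\gamma}.$$

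*Proof.* By telescoping, the value of any policy is $U(s_0)+\mathbb E\sum_t\gamma^t\Delta_U(s_t,a_t)$. ∎

**Lemma A.2.** In $\mathcal M_i(b,p)$, every input $o^i(u,a,p')$ lies in the convex hull of $\{F_i:z_i=(b,u)\}$. All rewards lie in one interval of length $L_i/D$.

*Proof.* By (1), if $k\in\mathrm{sub}(i)$, then $B_k\subseteq B_i\cup\mathrm{sub}(i)$. Hence the output

$$O_i(s,a)=\sum_{k\in\mathrm{sub}(i)}\big(r_k,(f_{kj})_{j\in B_i}\big)(z_k,a_k)$$

depends only on $x_{B_i}$ and the states and actions in $\mathrm{sub}(i)$. It also contains all feedback that leaves this subtree.

We show by induction that $\Phi_i(b,p)$ is a mixture of values of $O_i$ with $x_{B_i}=b$. The subtrees of the children are disjoint, so their mixtures can be sampled independently. Thus (3) is the expectation of $(O_i,F_i)$ under a random configuration with $z_i=(b,u)$ and $a_i=a$. This gives the first claim, and averaging over $\tilde\mu$ completes the induction.

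For fixed $p\in\mathcal P_{B_i}$, the term $\langle f_{kj},p_j\rangle$ lies in a fixed interval of length $\kappa_{kj}\,\mathrm{osc}(p_j)\le\kappa_{kj}L_j$. By (2), all values $\mathrm{val}(O_i,p)$ lie in an interval of length $L_i/D$, and so do their mixtures. ∎

**Lemma A.3.** Let $G_i(b,p)=(1-\gamma)J_i(\bar x_i;b,p)$. For all $p,p'\in\mathcal P_{B_i}$,

$$\mathrm{val}(\Phi_i(b,p'),p)\le G_i(b,p)+\eta L_i,\qquad\mathrm{val}(\Phi_i(b,p),p)\ge G_i(b,p)-\eta L_i.$$

*Proof.* The actions, outputs and transitions of $\mathcal M_i(b,p)$ do not depend on $p$. So the policy $\pi$ computed for $p'$ is feasible for $p$, with the same occupation measure $\mu$. Its normalized value there is $\sum_u\mu(u)\,\mathrm{val}(o(u,\pi(u)),p)$. This is at most $G_i(b,p)$, with equality if $p'=p$.

The total variation distance between $\mu$ and $\tilde\mu$ is at most $\eta$. By Lemma A.2, rounding changes the sum by at most $\eta L_i/D\le\eta L_i$. ∎

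### A.2 Proof of Lemma 5.1

By Lemma A.2, the local transition laws are mixtures of true ones. Moreover, each stationary deterministic policy induces an input rule and an action rule.

Let the rewards lie in $[r_-,r_+]$, where $r_+-r_-=L_i/D$. Write $J=J_i$. Let $v$ maximize $J$ over the set $C$ of Assumption 2, and put $g=(1-\gamma)J(v)\in[r_-,r_+]$. We use the identity $\gamma^\tau=1-(1-\gamma)\sum_{t<\tau}\gamma^t$, which also holds for $\tau=\infty$.

Following an optimal policy from $u$ until it hits $C$ gives

$$J(u)-J(v)\le(r_+-g)\,\mathbb E\sum_{t<\tau_C}\gamma^t\le(r_+-g)\,D/\alpha_i.$$

For the other direction, hold $p'$ fixed. This fixes an input rule, because $o^i$ does not depend on $a$. Use the action rule of Assumption 2(ii) until $v$ is hit, and act optimally afterwards. Then

$$J(u)-J(v)\ge-(g-r_-)\,\mathbb E\sum_{t<\tau_v}\gamma^t\ge-(g-r_-)\,D/\alpha_i.\tag{5}$$

The two bounds give $\max J-\min J\le L_i/\alpha_i$, and hence $\mathrm{osc}(\lambda_i)\le L_i$. Rounding toward zero does not increase $\mathrm{osc}$. ∎

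### A.3 Proof of Lemma 5.2

Fix $s$, and use the notation of the downward pass at $s$. Put $G_i=G_i(x_{B_i},p_{B_i})$. Note that $\|\lambda_i-p_i\|_\infty\le\eta L_i$.

*Step 1: the local Bellman equations.* Subtracting $\gamma J_i(x_i)$ from the Bellman equation of the local MDP gives

$$(1-\gamma)J_i(x_i)=\max\ell_i+\max_{p'}\sum_{c\in\mathrm{ch}(i)}\mathrm{val}\big(\Phi_c(x_{B_c},p'_{B_c}),\,(p_{B_i},\lambda_i)\big).$$

Inputs have $\ell_1$ norm at most one. Replacing $\lambda_i$ by $p_i$ therefore changes the last term by at most $\eta L_i$.

After this replacement, Lemma A.3 shows that the last term is within $\eta\sum_cL_c$ of $\sum_cG_c$. The upper bound holds for every $p'$, and the lower bound follows by choosing $p'=(p_{B_i},p_i)$. Summing over $i$ and using (4),

$$\Big|(1-\gamma)\hat U(s)-\sum_i\max\ell_i\Big|\le2\eta\Lambda.\tag{6}$$

*Step 2: a transition with frozen tables.* Let $\hat U_s(s')$ be the expression (4) evaluated at $s'$, but with the functions $J_i$ selected at $s$. It is a sum of functions of single coordinates, so its expectation depends only on marginal laws. Assumption 1 gives

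$$r(s,a)+\gamma\,\mathbb E\hat U_s(s')-\gamma\hat U(s)=\sum_i\ell_i(a_i)+\sum_j\langle F_j(s,a),\lambda_j-p_j\rangle.\tag{7}$$

The last sum is at most $\eta\Lambda$ in absolute value.

*Step 3: unfreezing.* The function $J_i$ selected by the downward pass depends only on $x_{\mathrm{anc}(i)}$. At the root it never changes. At any other node it changes with probability at most $\sum_{j\in\mathrm{anc}(i)}\alpha_j\le\rho\alpha_i$. By Lemma 5.1, the corresponding term of (4) is always at most $L_i/\alpha_i$ in absolute value. Hence

$$\big|\mathbb E\hat U(s')-\mathbb E\hat U_s(s')\big|\le2\rho\Lambda.\tag{8}$$

Subtract $(1-\gamma)\hat U(s)$ from (7), and apply (6) and (8). ∎

### A.4 Proof of Theorem 5.1

The sum in Lemma 5.2 is nonpositive, and it vanishes at $a=\hat\nu(s)$. Lemma A.1 gives the first two claims.

To bound $\Lambda$, write (2) in vector form as $L=DR+ML$. Here $R_i=\sum_{k\in\mathrm{sub}(i)}\bar r_k$, and $M_{ij}=D\sum_{k\in\mathrm{sub}(i)}\kappa_{kj}$ for $j\in B_i$, with all other entries zero.

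Each $\bar r_k$ occurs in at most $h$ entries of $R$, so $\|R\|_1\le h$. Each $\kappa_{kj}$ occurs in $\mathrm{dist}(k,j)$ entries of column $j$, so the column sums of $M$ are at most $\theta$. Since $M^h=0$,

$$\Lambda=D\sum_{t<h}\|M^tR\|_1\le Dh\sum_{t<h}\theta^t.$$

For the last claim, take $\eta=\min\{1,\varepsilon/(6Dh^2)\}$ and use Section 4.4. ∎

## Appendix B: Proof of Theorem 6.1

We reduce from 3-SAT. Take a formula with $N$ variables and $M$ clauses. Choose a sufficiently large, polynomially bounded $n\ge\max\{2N,(MN)^{1/c}\}$. Put $\beta=\rho/2$, $\beta_t=\beta^{t+1}$ and $\kappa=\theta/D\le1$. Let $k=h-2$ if $\theta>1$, and let $k=0$ otherwise.

### B.1 Construction

All variables move independently given the state and action.

- **Leaves.** There are $N$ bits, each of rate $1$. The action of a leaf keeps or flips its bit.
- **Hub.** Their common parent has rate $\beta_0$. Its states are "idle", the clauses and the literals. In each period it advances with probability $\beta_0$. From idle it goes to a uniformly random clause. From a clause it goes to the literal of that clause chosen by its action. From a literal it returns to idle.
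- **Faults.** A leaf is *faulty* if its action is to flip, or if the hub is at a false literal of its variable. Let $y_0(s,a)$ be the number of faulty leaves divided by $2N$.
- **Alarms.** Above the hub is a path of bits $y_1,\dots,y_k$, where $y_t$ has rate $\beta_t$. It switches from $0$ to $1$ with probability $\beta_t\kappa y_{t-1}$, and from $1$ to $0$ with probability $\beta_t/D$.

The reward is $1-y_k$. For $k=0$ it is split evenly among the leaves. Add one-state leaves of rate $1$ until there are $n$ variables. The initial state $s$ has an idle hub and all bits zero.

We check the parameters. The context of a leaf consists of the hub and, if $k\ge1$, the alarm $y_1$. Every other non-root node has its parent as context.

The only push sends an alarm to $1$. A faulty leaf contributes $\kappa(1-y_1)/(2N)$ to the input of $y_1$, from distance $2$. For $t\ge2$, the input of $y_t$ is $\kappa y_{t-1}(1-y_t)$, from distance $1$. So the gain is at most $\theta$.

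The separation is at most $\beta/(1-\beta)\le\rho$. Assumption 2 holds with $C=\{0,1\}$ for leaves, $C=\{\text{idle}\}$ for the hub, and $C=\{0\}$ for alarms.

Call $1-(1-\gamma)U^*(s)$ the *loss*.

### B.2 Satisfiable Formulas

Set the bits to a satisfying assignment in the first period, and always choose a true literal. Let $Y_t$ be the expected undiscounted sum of $y_t$ over all periods. Then $Y_0\le1$. For $t\ge1$,

$$\mathbb Ey_t'\le(1-\beta_t/D)\,\mathbb Ey_t+\beta_t\kappa\,\mathbb Ey_{t-1},$$

which gives $Y_t\le\theta Y_{t-1}$. The loss is therefore at most $(1-\gamma)\bar\theta^k$.

### B.3 Unsatisfiable Formulas

Write $\mathcal L\psi(s,a)=\mathbb E[\psi(s')\mid s,a]-\psi(s)$. Set

$$\vartheta=\frac\theta{1+\beta\theta},\qquad m_0=\frac\beta{6MN},\qquad m_t=\frac{\vartheta m_{t-1}}{1+\vartheta m_{t-1}}.$$

We construct functions $\psi_t$ of the leaves, the hub and $y_1,\dots,y_t$ such that, for all states and actions,

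$$0\le\psi_t\le D/\beta_t,\qquad y_t+\mathcal L\psi_t\ge m_t.\tag{9}$$

*Base case.* Let $\chi$ indicate that the hub is at a violated clause or a false literal. We claim that $2Ny_0+\mathcal L\chi\ge0$. This is clear if $\chi=0$ or if some leaf is faulty. Otherwise the hub is at a violated clause and no bit changes, so $\chi$ remains $1$.

When the hub is idle we have the stronger bound $\mathcal L\chi\ge\beta/M$, because the next assignment violates some clause.

Let $\phi$ equal $2$ at idle, $0$ at clauses and $1$ at literals. Then $\mathcal L\phi=-2\beta$ at idle and $\mathcal L\phi=\beta$ elsewhere. In every case,

$$2Ny_0+\mathcal L\Big(\chi+\frac\phi{3M}\Big)\ge\frac\beta{3M}.$$

So $\psi_0=(\chi+\phi/(3M))/(2N)$ satisfies (9).

*Inductive step.* Put $\kappa'=\vartheta/D$ and $A=D/[\beta_t(1+\vartheta m_{t-1})]$, and define

$$\psi_t=A\big[y_t+(1-y_t)\,\beta_t\kappa'\psi_{t-1}\big].$$

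By induction, $\beta_t\kappa'\psi_{t-1}\le\beta\vartheta<1$. Hence $0\le\psi_t\le A\le D/\beta_t$.

If $y_t=1$, then $y_t+\mathcal L\psi_t\ge1-A\beta_t/D=m_t$.

If $y_t=0$, then independence and the identity $\kappa(1-\beta\vartheta)=\kappa'$ give

$$\begin{aligned}\mathcal L\psi_t&=A\Big[\beta_t\kappa y_{t-1}\big(1-\beta_t\kappa'\,\mathbb E\psi_{t-1}(s')\big)+\beta_t\kappa'\mathcal L\psi_{t-1}\Big]\\&\ge A\beta_t\kappa'\,(y_{t-1}+\mathcal L\psi_{t-1})\ \ge\ A\beta_t\kappa'm_{t-1}=m_t.\end{aligned}$$

This proves (9).

Under any policy, summation by parts gives $\mathbb E\sum_\tau\gamma^\tau\mathcal L\psi_k(s_\tau,a_\tau)\le\max\psi_k$. By (9), the loss is at least $m_k-(1-\gamma)D/\beta_k$.

### B.4 The Gap

Choose $1-\gamma=m_k/(4\max\{D/\beta_k,\bar\theta^k\})$. The loss is at most $m_k/4$ for a satisfiable formula and at least $3m_k/4$ otherwise. An estimate within $m_k/5$ therefore decides satisfiability.

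The recursion $1/m_t=1+1/(\vartheta m_{t-1})$ shows that all numbers have polynomial bit length. If $\theta\le1$, then $m_k=m_0\ge\rho n^{-c}/12$. If $\theta>1$, then $(1+\beta\theta)^k\le e^{\theta/2}$ because $\rho h\le1$, and so

$$\frac1{m_k}=\sum_{t<k}\vartheta^{-t}+\frac{\vartheta^{-k}}{m_0}\le e^{\theta/2}\Big(\frac\theta{\theta-1}+\frac{12\,\theta^2n^c}{\rho\,\theta^h}\Big).$$

In both cases $m_k/5\ge c_\theta\min\{1,\rho\bar\theta^hn^{-c}\}$ for a suitable $c_\theta>0$. ∎

## Appendix C: Proofs for Section 7

### C.1 Proof of Theorem 7.1

We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/(16nL)$ and $\omega_i=\min\{L/\alpha_i,1/(1-\gamma)\}$. Let $I_i=\{j\ge1:i-k<j\le i\}$. Assumption 3(ii) gives $\alpha_{i-1}\le\rho\alpha_i$, and hence $\sum_{j\le i-k}\alpha_j\le\rho^k\alpha_i$.

*Step 1: a class of value functions.* A *table* for $i$ is a function of $x_{I_i}$ with values in $[-\omega_i,\omega_i]$. Consider

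$$U(s)=\frac g{1-\gamma}+\sum_iT_i^s(x_{I_i}),\tag{10}$$

where $g\in[0,1]$ and the choice of table $T_i^s$ depends only on $x_1,\dots,x_{i-k}$. Define

$$t_i(s,a)=r_i(s,a)+\gamma\,\mathbb E\big[T_i^s(x'_{I_i})\big]-T_i^s(x_{I_i}).$$

The table for $i$ changes with probability at most $\rho^k\alpha_i$. As in (8),

$$\Big|\Delta_U(s,a)-\Big(\sum_it_i(s,a)-g\Big)\Big|\le2nL\rho^k.\tag{11}$$

The window $x_{I_i}$ changes with probability at most $2\alpha_i$. So any function $T$ of the window satisfies

$$\big|\gamma\,\mathbb ET(x'_{I_i})-T(x_{I_i})\big|\le(1-\gamma+4\alpha_i)\|T\|_\infty\le5L\|T\|_\infty/\omega_i.\tag{12}$$

*Step 2: a game.* Let $\tilde t_i$ be $t_i$ rounded to a multiple of $\eta$. A minimizing player chooses $g\in\eta\mathbb Z\cap[0,1]$ and the tables $T_1,\dots,T_k$. Then, for $m=1,\dots,n$, a maximizing player reveals $x_m$, after which the minimizer chooses $T_{m+k}$. Tables with index above $n$ are omitted. The entries of $T_i$ must be multiples of $\eta\omega_i$. The payoff is

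$$\Big|\max_a\sum_i\tilde t_i(s,a)-g\Big|.$$

Every strategy of the minimizer defines a function of the form (10).

The function $U^*$ also has the form (10). Fix a reference state $\bar s=(\bar x_1,\dots,\bar x_n)$, take $g=(1-\gamma)U^*(\bar s)$, and set

$$T_i^s(x_{I_i})=U^*(x_{\le i},\bar x_{>i})-U^*(x_{<i},\bar x_{\ge i}).$$

These entries are bounded by $\omega_i$, by Assumption 3(iii). Round $g$ and the entries toward zero. By (12), this changes each $t_i$ by at most $5L\eta$. Since $\max_a\Delta_{U^*}(s,a)=0$, inequality (11) shows that the value of the game is at most

$$2nL\rho^k+5nL\eta+n\eta+\eta\le2nL\rho^k+7nL\eta.$$

Let $U$ come from an optimal strategy, and let $\nu(s)$ maximize $\sum_i\tilde t_i(s,a)$. By (11), Lemma A.1 applies with $e=4nL\rho^k+8nL\eta$. This gives the stated regret.

*Step 3: solving the game.* The term $\tilde t_i$ depends only on $T_i$ and on the states and actions with indices in $(i-k-w,\,i+w]$. After round $m$, let $E_m$ be the set of indices in $(m-k-2w,\,m]$. Summarize the play by:

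- $m$, $g$ and $x_{E_m}$;
- the tables $T_i$ with $m-w<i\le m+k$;
- for each value of $a_{E_m}$, the maximum of $\sum_{i\le m-w}\tilde t_i$ over all earlier actions.

The terms with $i>m-w$ involve no index below $E_m$. Hence the summary and the next two moves determine the next summary, and the final summary determines the payoff.

A summary contains a bounded number of entries, for fixed $q$, $w$ and $k$. By (12), each has $O(nL/\eta)$ possible values. There are thus polynomially many summaries and moves, and backward induction finds an optimal strategy in polynomial time. Given $s$, we replay this strategy to obtain the tables, and maximize $\sum_i\tilde t_i$ by dynamic programming along the chain. ∎

### C.2 Proof of Theorem 7.2

Write $y^\pm=\max\{\pm y,0\}$. Every internal node has $\alpha_j\le\rho$, so $\alpha_j/\delta\le2\rho^{1/3}\le1/2$.

*Step 1: a coarse model.* Restrict each internal variable to the grid. Give it rate $\alpha_j/\delta$ and the two moves $u\mapsto\mathrm{clip}_{[0,1]}(u\pm\delta)$. Its own weights are $m_{jj}^\pm$, and its feedback terms are $f_{ij}=(m_{ij}^+,m_{ij}^-)$. This model satisfies Assumption 1. Run FSVE on it with $\eta=\delta$ and with the numbers $L_i$ of (2).

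In a local MDP of an internal node $j$, Assumption 4(iii) lets us move toward any target with mean speed at least $2\alpha_j/D$. Clipping at the opposite boundary only helps, and the target cannot be skipped. By optional stopping, $v$ is reached from $u$ in expected time at most $D|u-v|/(2\alpha_j)$. The argument for (5), applied in both directions, gives

$$|J_j(u)-J_j(v)|\le\frac{L_j|u-v|}{2\alpha_j}.\tag{13}$$

Thus $\mathrm{osc}(\lambda_j)\le L_j$, where $\lambda_j$ is computed with the coarse rate. Also $\max J_j-\min J_j\le L_j/\alpha_j$, with the original rate. Lemma 5.1 applies unchanged to the leaves. So the downward pass is well defined, and (6) and (7) hold in the coarse model.

*Step 2: a tracker.* Alongside any policy in the true model, run a coarse state $\zeta$ that agrees with $s$ on the leaves. For internal $j$, start $\zeta_j$ within $\delta$ of $x_j$. In each period, using fresh randomness, give it a step $Z_j=\pm\delta$ with probability

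$$\frac{\alpha_j}\delta\Big[\sum_im_{ij}^\pm(z_i,a_i)+(x_j-\zeta_j)^\pm\Big],$$

and then clip it to $[0,1]$. The two probabilities sum to at most $2\alpha_j/\delta\le1$.

Let $e_j=\zeta_j-x_j$. Given the past, $Z_j-\xi_j$ has mean $-\alpha_je_j$ and second moment at most $4\alpha_j\delta+2\alpha_j^2\le5\alpha_j\delta$. Clipping is nonexpansive, so

$$\mathbb E(e_j')^2\le(1-2\alpha_j)\,\mathbb Ee_j^2+5\alpha_j\delta.$$

Hence $\mathbb Ee_j^2\le3\delta$ at all times and under every policy. Put $e_j=0$ on the leaves and $E_i=\sum_{j\in B_i\cup\{i\}}|e_j|$. Then $\mathbb EE_i\le(w+1)\sqrt{3\delta}$.

*Step 3: the residual.* Repeat the proof of Lemma 5.2 for $r(s,a)+\gamma\,\mathbb E\hat U(\zeta')-\hat U(\zeta)$. There are two changes.

First, some ancestor of $i$ moves in $\zeta$ with probability at most $2\rho\alpha_i/\delta$. The bound in (8) becomes $4\rho\Lambda/\delta$.

Second, the reward and the marginal laws differ from those of the coarse model at $(\zeta,a)$. By Assumption 4(ii) and (13), this changes (7) by at most

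$$K\sum_i\bar r_iE_i+K\sum_{i\text{ leaf}}L_iE_i+\sum_{j\text{ internal}}L_j\Big(|e_j|+K\sum_i\kappa_{ij}E_i\Big).$$

Since $\sum_i\bar r_i\le\Lambda$, the expected total error in each period is at most

$$e=\Big[3\delta+\frac{4\rho}\delta+\big(1+2K(w+1)\big)\sqrt{3\delta}\Big]\Lambda.$$

Now telescope as in Lemma A.1. Every policy has value at most $\hat U(\zeta_0)+e/(1-\gamma)$. The policy that runs the tracker and plays $\hat\nu(\zeta)$ has value at least $\hat U(\zeta_0)-e/(1-\gamma)$. Since $\rho^{2/3}/2\le\delta\le\rho^{2/3}$, the theorem follows. ∎
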